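\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\poly}{poly}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{\mathcal{T}}

\title{\large Exact Formulations for $k$-submodular Function Maximization\\ with an Optimal Trade-off between Strength and Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
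\maketitle

\begin{abstract}
\noindent Yu and K\"u\c{c}\"ukyavuz describe the hypograph of any $k$-submodular function by linear inequalities that are exact at binary points. We show that the relaxation of their formulation can exceed the optimum by a factor of $\sqrt n/3$ on $n$ elements, and that their cutting plane method can need exponentially many cuts to reach any constant gap. We then construct stronger exact formulations, one for each level $r=0,\dots,n$. For monotone functions, the relaxation at level $r$ is within a factor of $2n/(n+r)$ of the convex hull of the hypograph at every point. For non-monotone functions, the same holds after the labels are projected out. Under any matroid constraint, a cutting plane algorithm certifies this gap, up to $\varepsilon$, with $(k+1)^{r+1}\poly(n,\log k,1/\varepsilon)$ function evaluations. For $r\le n-2$, any smaller gap requires $k^{r+2}/(3\binom{n}{r+2})$ evaluations, whatever method is used. Each of these levels is therefore optimal as $k$ grows.
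\end{abstract}

\section{Introduction}
Exact methods for submodular maximization rest on a formulation of Nemhauser and Wolsey \cite{NW81}, which replaces the objective by one linear inequality for each subset of the ground set. For monotone functions this formulation is also strong. Calinescu et al.\ \cite{CCPV} show that its relaxation is within a factor of $e/(e-1)$ of the convex hull of the hypograph. Nemhauser and Wolsey \cite{NW78} determine the price of greater accuracy under a cardinality constraint: partial enumeration followed by the greedy method is optimal for each power of $n$ in the number of function evaluations.

A $k$-submodular function \cite{HK} evaluates selections in which each chosen element receives one of $k$ labels, such as a sensor type or an advertising topic \cite{OY}. Yu and K\"u\c{c}\"ukyavuz \cite{YK} extend the formulation of \cite{NW81} to these functions (see also \cite{KY}). Their main theorem states that a binary point satisfies their \emph{$k$-submodular inequalities} exactly when it lies in the hypograph. It yields a finitely convergent cutting plane method, but it bounds neither the strength of the relaxation nor the work needed to reach a given optimality gap. Park and Bansal \cite{PB} derive cuts for the related interdiction problem, using marginal values taken along an ordering.

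More is known about approximation algorithms. Without constraints, Iwata et al.\ \cite{ITY} obtain the ratio $1/2$ for non-negative functions and $k/(2k-1)$ for monotone ones. Exponentially many evaluations are needed to exceed the first ratio when $k=2$ \cite{WZ}, and to exceed the second for any fixed $k$ \cite{Chen}. Under a matroid constraint, Sakaue \cite{Sakaue} obtains $1/2$ for monotone functions. For non-monotone functions, recent work gives $\sqrt2-1$ \cite{CCG}, then $0.4456$ or more \cite{Agg}, and then $0.48$ \cite{WWY}. Among these papers, that of Aggarwal \cite{Agg} is closest to ours. It builds linear upper bounds on the multilinear extension and combines them by online linear optimization (see also \cite{Bandit}). These algorithms run in polynomial time, so their guarantees stop at the hardness thresholds. An exact method has to pass those thresholds. To our knowledge, no matching upper and lower bounds on the cost of doing so have been given.

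\subsection{Our contributions}
We propose \emph{path inequalities}, which imply the $k$-submodular inequalities. Combining them with a disjunction on $r$ elements gives a formulation for each level $r\in\{0,\dots,n\}$. Put
\[
\alpha_r=\frac{2n}{n+r},
\]
so that $\alpha_0=2$ and $\alpha_n=1$. We prove the following.
\begin{itemize}
\item Every level is exact for every $k$-submodular function and all linear constraints, and is contained in the formulation of \cite{YK}. For monotone functions, level $r$ approximates the convex hull of the hypograph within $\alpha_r$. Under a matroid constraint its integrality gap is at most $\alpha_r$, with or without monotonicity (Theorem~\ref{thm:main} and Corollary~\ref{cor:matroid}).
\item A cutting plane algorithm attains this gap, up to $\varepsilon$, with $(k+1)^{r+1}\poly(n,\log k,1/\varepsilon)$ evaluations (Theorem~\ref{thm:alg}). In contrast, the formulation of \cite{YK} can have gap $\sqrt n/3$, and its integer master problem can need $k^{n/\alpha-o(n)}$ cuts to reach any constant gap $\alpha$ (Proposition~\ref{prop:old}).
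\item The trade-off is optimal for large $k$. For fixed $n$, $1\le r\le n-1$ and $\alpha_r<\alpha<\alpha_{r-1}$, the number of evaluations needed to bound the optimum within a factor $\alpha$ is $k^{r+1+o(1)}$. For fixed $\alpha\in(1,2)$ and growing $n$, it is $k^{(2/\alpha-1)n+O(1)}2^{\pm O(n)}$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:complexity}).
\end{itemize}

Several of our tools have earlier sources. Overwriting an arbitrary solution one element at a time is the comparison argument of \cite{WZ,ITY}, and fractional versions appear in \cite{HWZ,Agg,WWY}. The proportional choice between two labels is from \cite{WZ,ITY,CCG}. Exponential averaging weights are familiar from \cite{FW}, and our use of online optimization follows \cite{Agg}. Matching partial enumeration with a lower bound at each level follows \cite{NW78}, and our lower bound hides a random partition as in \cite{ITY,Chen}.

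\subsection{Outline}
Section~\ref{sec:prelim} fixes notation and recalls the formulation of \cite{YK}. Section~\ref{sec:prop} proves three properties of $k$-submodular functions. Section~\ref{sec:ineq} turns them into valid inequalities and proves the main theorem. Section~\ref{sec:alg} gives the cutting plane algorithm, Section~\ref{sec:worst} gives the lower bounds, and Section~\ref{sec:end} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}
Let $N=\{1,\dots,n\}$, $k\ge2$ and $[k]=\{1,\dots,k\}$. We regard a \emph{$k$-set} as a map $X:N\to\{0,1,\dots,k\}$, where label $0$ means that the element is not selected. Its support $\supp X$ is the set of selected elements, and $|X|=|\supp X|$. It is a \emph{partition} if $|X|=n$. For $I\subseteq N$, the $k$-set $X|_I$ agrees with $X$ on $I$ and is $0$ elsewhere. We write $X\preceq Y$ if $X=Y|_I$ for some $I$.

For a function $f$ on $k$-sets and $i\notin\supp X$, let $\rho_{q,i}(X)$ be the change in $f$ when $i$ receives label $q\in[k]$. Let $\rho_i(X)\in\mathbb R^k$ collect these marginal values. A vector $a\in\mathbb R^k$ is \emph{pairwise non-negative} if $a_q+a_{q'}\ge0$ whenever $q\ne q'$. We use $k$-submodularity only through the following characterization, which may serve as its definition.

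\begin{lemma}[Ward and \v{Z}ivn\'y \cite{WZ}]\label{lem:WZ}
A function $f$ is $k$-submodular if and only if
\begin{itemize}
\item[(C1)] $\rho_i(X)\ge\rho_i(Y)$ whenever $X\preceq Y$ and $i\notin\supp Y$, and
\item[(C2)] every vector $\rho_i(X)$ is pairwise non-negative.
\end{itemize}
\end{lemma}

Throughout, $f$ is $k$-submodular, is not identically zero, and has $f(\emptyset)=0$. It may take negative values. It is \emph{monotone} if all its marginal values are non-negative. Put $\Delta=\max_{i,q}\rho_{q,i}(\emptyset)$. By (C1) and (C2), every marginal value lies in $[-\Delta,\Delta]$, and hence $\Delta>0$.

A vector $x\in\mathbb R^{kn}$ has blocks $x_i=(x_i^1,\dots,x_i^k)$. We write $|x_i|=\sum_{q\in[k]}x_i^q$ and $x_i^0=1-|x_i|$, and we let
\[
\D=\{x\ge0:\ |x_i|\le1\text{ for all }i\in N\}.
\]
We identify $k$-sets with the binary points of $\D$. The hypograph of $f$ is
\[
\T_f=\{(x,\eta):\ x\in\D\text{ binary},\ \eta\le f(x)\}.
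\]
The constraints are given by a polytope $\K\subseteq\D$ that contains a binary point, and $\OPT$ is the maximum of $f$ over the binary points of $\K$. We call $\K$ \emph{label-blind} if membership of $x\in\D$ in $\K$ depends only on $(|x_i|)_{i\in N}$. A \emph{matroid constraint} requires this vector to lie in the independence polytope of a matroid without loops. This includes the unconstrained case $\K=\D$, and it implies $\Delta\le\OPT$.

Let $\xi_i^q=\min_X\rho_{q,i}(X)$. We fix a vector $\lambda$ with $-\Delta\le\lambda_i^q\le\xi_i^q$, and we take $\lambda\ge0$ when $f$ is monotone. The $k$-submodular inequality for a $k$-set $S$ is
\begin{equation}\label{eq:old}
\eta\le f(S)+\sum_{i\notin\supp S}\rho_i(S)\cdot x_i
+\sum_{i\in\supp S}\Big[\sum_{q\in[k]\setminus\{S(i)\}}\rho_{q,i}(\emptyset)x_i^q-\lambda_i^{S(i)}\big(1-x_i^{S(i)}\big)\Big].
\end{equation}
Let $\mathcal P_f$ be the set of points of $\D\times\mathbb R$ that satisfy \eqref{eq:old} for all $S$. The main theorem of \cite{YK} says that the points of $\mathcal P_f$ with binary $x$ form $\T_f$. It is stated for $\lambda=\xi$, with a remark that lower bounds on $\xi$ also work. Our results hold for every choice of $\lambda$ above, including $\lambda=\xi$. They do not require $\xi$ to be computed, since one may set all entries to $-\Delta$, or to $0$ for monotone $f$.

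For $x\in\D$, let $R(x)$ be the random $k$-set in which each $i$ independently has label $q\in\{0,\dots,k\}$ with probability $x_i^q$. The \emph{multilinear extension} of $f$ is $F(x)=\E f(R(x))$. In particular, $(x,F(x))\in\conv\T_f$. The next two lemmas are known.

\begin{lemma}[see \cite{HWZ,Agg}]\label{lem:F}
The function $F$ is affine in each block. Its block gradient $\nabla_iF$ is pairwise non-negative and is at least $\lambda_i$. If $p\le z$ in $\D$, then $\nabla F(z)\le\nabla F(p)$ and $F(z)\le F(p)+\nabla F(p)\cdot(z-p)$.
\end{lemma}
\begin{proof}
Conditioning on the labels outside $i$ shows that $F$ is affine in block $i$, with $\nabla_iF(p)=\E\rho_i(R(p)|_{N\setminus\{i\}})$. This proves the first two claims. If $p\le z$, we can couple the random $k$-sets so that $R(p)\preceq R(z)$, and (C1) compares the gradients. Integrating along the segment from $p$ to $z$ gives the last claim.
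\end{proof}

\begin{lemma}[{\cite{HWZ}; see \cite[Lemma 2.4]{WWY}}]\label{lem:round}
Under a matroid constraint, any $y\in\K$ can be rounded, without evaluating $f$, to a random binary point $Y\in\K$ with $\E f(Y)\ge F(y)$. In particular, $\max_{y\in\K}F(y)=\OPT$.
\end{lemma}
The cited statement assumes $f\ge0$. Adding a constant to $f$ removes this assumption.

\section{Comparison Properties of $k$-submodular Functions}\label{sec:prop}
We first bound the loss from replacing the label of an element by a random label. Call $m\in\mathbb R^k$ \emph{admissible} for $i$ if it is pairwise non-negative and $m\ge\lambda_i$. For such $m$, a probability vector $\pi\in\mathbb R^k$ and $q\in\{0,\dots,k\}$, define
\begin{equation}\label{eq:L}
L_i^q(\pi,m)=\max\{a_q-\pi\cdot a:\ a\text{ is admissible for }i,\ a\le m\},
\end{equation}
with the convention $a_0=0$. This quantity is finite and is non-decreasing in $m$.

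\begin{definition}
A \emph{path} is a sequence $0=p^0,p^1,\dots,p^T$ in $\D$ in which $p^t$ is obtained from $p^{t-1}$ by adding $\delta_t\pi_t$ to one block $i_t$. Here $\delta_t\ge0$ and $\pi_t$ is a probability vector. An element may be visited more than once.
\end{definition}

\begin{lemma}\label{lem:path}
For every path and every $x\in\D$,
\begin{equation}\label{eq:path}
F(x)\le F(p^T)+\sum_{i\in N}(1-|p_i^T|)\,\nabla_iF(p^T)\cdot x_i
+\sum_{t=1}^T\delta_t\sum_{q=0}^kL_{i_t}^q\big(\pi_t,\nabla_{i_t}F(p^{t-1})\big)\,x_{i_t}^q .
\end{equation}
\end{lemma}
\begin{proof}
Define $z^t\in\D$ by $z_i^t=p_i^t+(1-|p_i^t|)x_i$. Then $z^0=x$ and $z^t\ge p^t$. Fix $t$, and put $i=i_t$ and $a=\nabla_iF(z^{t-1})$. The vector $z^{t-1}-z^t$ equals $\delta_t(x_i-\pi_t)$ in block $i$ and vanishes elsewhere. Therefore
\[
F(z^{t-1})-F(z^t)=\delta_t\,a\cdot(x_i-\pi_t)=\delta_t\sum_{q=0}^k(a_q-\pi_t\cdot a)\,x_i^q .
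\]
By Lemma~\ref{lem:F}, $a$ is admissible and $a\le\nabla_iF(p^{t-1})$. Summing over $t$ shows that $F(x)-F(z^T)$ is at most the last sum in \eqref{eq:path}. Applied to $p^T\le z^T$, Lemma~\ref{lem:F} bounds $F(z^T)$ by the other terms.
\end{proof}

The next lemma records the properties of the proportional rule of \cite{WZ,ITY,CCG} that we need.

\begin{lemma}\label{lem:rule}
Let $m$ be admissible for $i$, and let $M=\max_qm_q\ge0$. There is an explicit probability vector $\pi$ such that $g=\pi\cdot m$ satisfies
\[
L_i^q(\pi,m)\le g\quad(q\in[k]),\qquad L_i^0(\pi,m)\le M-g,\qquad g\ge(2\sqrt2-2)M .
\]
\end{lemma}
\begin{proof}
Order the labels so that $m_1\ge\dots\ge m_k$, and let $a\le m$ be pairwise non-negative. If $m_2\le0$, let $\pi$ be the first unit vector. Then $g=M$, $a_q\le0$ for $q\ge2$, and $a_1\ge-a_2\ge0$. Hence $a_q-\pi\cdot a\le0$ for all $q\in\{0,\dots,k\}$.

Otherwise, scale $m$ and $a$ so that $m_1=1$ and $m_2=\beta\in(0,1]$. Take $\pi=(1,\beta,0,\dots,0)/(1+\beta)$. Then
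\[
g=\frac{1+\beta^2}{1+\beta}=(1+\beta)+\frac2{1+\beta}-2\ge2\sqrt2-2 .
\]
Since $a_1+a_2\ge0$ and $-a_1\le a_2\le\beta$,
\[
-\pi\cdot a=-\pi_2(a_1+a_2)-(\pi_1-\pi_2)a_1\le\frac{\beta(1-\beta)}{1+\beta}=1-g .
\]
For $q\ge2$, adding $a_q\le\beta$ gives $a_q-\pi\cdot a\le2\beta/(1+\beta)\le g$. Finally,
$a_1-\pi\cdot a=\pi_2(a_1-a_2)\le2\pi_2a_1\le2\beta/(1+\beta)\le g$.
\end{proof}

The last property is a form of Shearer's inequality \cite{CGFS}. For $r\in\{0,\dots,n\}$, let $I_1,\dots,I_n$ be the $n$ cyclic intervals of length $r$ in $N$. Every element lies in exactly $r$ of them.

\begin{lemma}\label{lem:interval}
For every $k$-set $X$ there is an index $h$ with $n f(X|_{I_h})\ge r f(X)$.
\end{lemma}
\begin{proof}
Put $v_i=f(X|_{\{1,\dots,i\}})-f(X|_{\{1,\dots,i-1\}})$, so that $\sum_iv_i=f(X)$. Inserting the elements of $I_h$ in increasing order and using (C1) gives $f(X|_{I_h})\ge\sum_{i\in I_h}v_i$. Hence $\sum_hf(X|_{I_h})\ge rf(X)$.
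\end{proof}

\section{Path Inequalities}\label{sec:ineq}
The right-hand side of \eqref{eq:path} is affine in $x$. Replacing the left-hand side by $\eta$ gives the \emph{path inequality} of the path. Let $\Q_f$ be the convex set of points of $\D\times\mathbb R$ that satisfy all path inequalities.

A finite subfamily has a closed form. Fix a $k$-set $S$ and an ordering of $N$, and let $S_{<i}$ be the restriction of $S$ to the elements before $i$. For $i\in\supp S$, put
\[
\kappa_i=\max\Big\{\lambda_i^{S(i)},\ -\min_{q\in[k]\setminus\{S(i)\}}\rho_{q,i}(S_{<i})\Big\}.
\]
The \emph{chain inequality} for $S$ and this ordering is
\begin{equation}\label{eq:chain}
\eta\le f(S)+\sum_{i\notin\supp S}\rho_i(S)\cdot x_i
+\sum_{i\in\supp S}\Big[\sum_{q\in[k]\setminus\{S(i)\}}\rho_{q,i}(S_{<i})x_i^q-\kappa_i\big(1-x_i^{S(i)}\big)\Big].
\end{equation}
We denote its right-hand side by $\ell_S(x)$. Given $\lambda$, it is computed from $kn$ evaluations of $f$.

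\begin{proposition}\label{prop:valid}
Every chain inequality is a path inequality. It implies \eqref{eq:old} on $\D\times\mathbb R$, and $\ell_S(S)=f(S)$. Consequently $\conv\T_f\subseteq\Q_f\subseteq\mathcal P_f$, and the points of $\Q_f$ with binary $x$ form $\T_f$.
\end{proposition}
\begin{proof}
Take the path that inserts the elements of $S$ in order, with $\delta_t=1$ and with $\pi_t$ a unit vector. Consider the step that gives $i$ the label $s=S(i)$. Its gradient is $m=\rho_i(S_{<i})$; put $m_0=0$. Every $a$ that is feasible in \eqref{eq:L} has $a_s\ge\kappa_i$, and replacing $m_s$ by $\kappa_i$ in $m$ gives a feasible vector. Hence $L_i^s=0$ and $L_i^q=m_q-\kappa_i$ for $q\ne s$, which gives \eqref{eq:chain}.

Inequality \eqref{eq:chain} implies \eqref{eq:old} because $\rho_i(S_{<i})\le\rho_i(\emptyset)$ and $\kappa_i\ge\lambda_i^{S(i)}$. All its sums vanish at $x=S$. Finally, $\T_f\subseteq\Q_f$ by Lemma~\ref{lem:path}.
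\end{proof}

We now study fractional points. A \emph{seed} is a pair $(I,B)$, where $I\subseteq N$ and $B$ is a $k$-set with $\supp B\subseteq I$. It defines the face
\[
\D(I,B)=\{x\in\D:\ x\text{ agrees with the binary point }B\text{ in all blocks }i\in I\}.
\]
Let $\mu(x)$ be the smallest positive coordinate $x_i^q$ with $q\in[k]$, and put $\mu(0)=1$.

\begin{proposition}\label{prop:point}
Let $x\in\D$ and $S=R(x)$.
\begin{itemize}
\item[(a)] For every ordering, $\E\,\ell_S(x)\le F(x)+(1-\mu(x))\,(F(x)-\lambda\cdot x)$.
\item[(b)] If $f$ is monotone, $x\in\D(I,B)$, and the ordering lists $I$ first, then $\E\,\ell_S(x)\le2F(x)-f(B)$.
\end{itemize}
\end{proposition}
\begin{proof}
Put $m_i=\E\rho_i(S_{<i})\ge\lambda_i$. Since $S(i)$ is independent of $S_{<i}$, telescoping gives $F(x)=\sum_im_i\cdot x_i$. Using $\rho_i(S)\le\rho_i(S_{<i})$ for $i\notin\supp S$ and $\kappa_i\ge\lambda_i^{S(i)}$ for $i\in\supp S$, we obtain
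\begin{equation}\label{eq:weak}
\ell_S(x)\le f(S)+\sum_{i\in N}\sum_{q\in[k]}\Big[\mathbf 1_{S(i)\ne q}\,\rho_{q,i}(S_{<i})\,x_i^q-\mathbf 1_{S(i)=q}\,\lambda_i^q(1-x_i^q)\Big].
\end{equation}
Taking expectations in \eqref{eq:weak} gives
\[
\E\,\ell_S(x)\le F(x)+\sum_{i\in N}\sum_{q\in[k]}x_i^q(1-x_i^q)(m_i^q-\lambda_i^q).
\]
Part (a) follows from $x_i^q(1-x_i^q)\le(1-\mu(x))x_i^q$. In part (b), the terms with $i\in I$ vanish. Since $\lambda\ge0$, the other terms sum to at most $\sum_{i\notin I}m_i\cdot x_i=F(x)-f(B)$.
\end{proof}

\begin{remark}
Every $(x,\eta)\in\Q_f$ satisfies $\eta\le\E\,\ell_S(x)$. Part (a) thus extends the exactness theorem of \cite{YK} to fractional points, for every $k$-submodular function. At a binary point $\mu(x)=1$, and the bound reads $\eta\le f(x)$. For monotone $f$ it gives $\eta\le(2-\mu(x))F(x)$ throughout $\D$.
\end{remark}

To obtain the bound of part (b) without monotonicity, we let the path choose its own labels and average over the time at which it stops. The path has seven rounds. Put $\chi=(8/7)^7$ and $\theta=\chi/(\chi-1)$. Then $\theta<1.65<4\sqrt2-4$. For $j=1,\dots,7$, let
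\[
w_j=\frac{(8/7)^{j-1}}{7(\chi-1)},\qquad W_j=\sum_{h=j}^7w_h=1-\frac{(8/7)^{j-1}-1}{\chi-1}.
\]
These weights satisfy $W_1=1$ and
\begin{equation}\label{eq:weights}
W_j+7w_j=\theta,\qquad (j-1)w_j\le\theta(1-W_j).
\end{equation}
The equality follows by substitution. With $t=(j-1)/7$, the inequality is equivalent to $t\le\theta(1-\chi^{-t})$. This holds because the right-hand side is concave in $t$ and equals $t$ at $t=0$ and $t=1$.

Let $x\in\D(I,B)$. For $i\notin I$ and $j=1,\dots,7$, put $d_i=|x_i|$ and
\[
u_{i0}=1,\qquad u_{ij}=\frac{7(1-d_i)}{7(1-d_i)+jd_i},\qquad \delta_{ij}=u_{i,j-1}-u_{ij}\ge0 .
\]
The product $u_{ij}(7(1-d_i)+jd_i)$ is the same for $j=0,\dots,7$. Hence
\begin{equation}\label{eq:schedule}
d_iu_{ij}=\delta_{ij}\big(7(1-d_i)+(j-1)d_i\big),\qquad \sum_{j=1}^7\delta_{ij}=d_i .
\end{equation}

The path first inserts the elements of $B$ with their labels. Then, in each round $j=1,\dots,7$, it visits every $i\notin I$ once. At this visit, with current point $p$, we take an admissible vector $m_{ij}$ satisfying
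\begin{equation}\label{eq:estimate}
\nabla_iF(p)\le m_{ij}\le\nabla_iF(p)+2\sigma\mathbf 1 .
\end{equation}
The tolerance $\sigma\ge0$ is zero in this section and allows for sampling in the next. We apply Lemma~\ref{lem:rule} to $m_{ij}$ to get $\pi_{ij}$, and we add $\delta_{ij}\pi_{ij}$ to block $i$. Let $y$ be the end point of the path. Write $g_{ij}=\pi_{ij}\cdot m_{ij}$ and $L_{ij}^q=L_i^q(\pi_{ij},m_{ij})$, and define the affine function
\begin{equation}\label{eq:avg}
\ell(z)=f(B)+\sum_{i\notin I}\sum_{j=1}^7\Big[W_j\delta_{ij}\Big(g_{ij}+\sum_{q=0}^kL_{ij}^qz_i^q\Big)+w_ju_{ij}\,m_{ij}\cdot z_i\Big].
\end{equation}

\begin{proposition}\label{prop:general}
Let $f$ be any $k$-submodular function. Every $(z,\eta)\in\Q_f$ with $z\in\D(I,B)$ satisfies $\eta\le\ell(z)$. Moreover, $|y_i|=|x_i|$ for all $i\in N$, and
\[
\ell(x)\le2F(y)-f(B)+4n\sigma .
\]
\end{proposition}
\begin{proof}
Stop the path after round $j$, at the point $p^{(j)}$, and evaluate its path inequality at $z\in\D(I,B)$. The blocks in $I$ contribute nothing to the two sums in \eqref{eq:path}. Indeed, if $B(i)=0$, then $z_i=0$ and $i$ is never visited. If $B(i)=s\ne0$, then $|p_i^{(j)}|=1$, $z_i^s=1$, and $L_i^s=0$ at the only visit to $i$.

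For $i\notin I$ we have $1-|p_i^{(j)}|=u_{ij}$. By Lemma~\ref{lem:F} and \eqref{eq:estimate}, we also have $\nabla_iF(p^{(j)})\le m_{ij}$ and $F(p^{(j)})\le f(B)+\sum_{i\notin I}\sum_{h\le j}\delta_{ih}g_{ih}$. Since $L_i^q$ is non-decreasing in $m$, the path inequality implies
\[
\eta\le f(B)+\sum_{i\notin I}\sum_{h\le j}\delta_{ih}\Big(g_{ih}+\sum_{q=0}^kL_{ih}^qz_i^q\Big)+\sum_{i\notin I}u_{ij}\,m_{ij}\cdot z_i .
\]
Multiplying by $w_j$ and summing over $j$ gives $\eta\le\ell(z)$. The equalities $|y_i|=|x_i|$ follow from \eqref{eq:schedule}.

Next, fix $i$ and $j$ in \eqref{eq:avg} and drop these subscripts. Let $M$ be the largest entry of $m$. Lemma~\ref{lem:rule} gives
\[
g+\sum_{q=0}^kL^qx^q\le2dg+(1-d)M\qquad\text{and}\qquad\theta M\le2g .
\]
Also $m\cdot x\le dM$ in this block. By \eqref{eq:schedule} and then \eqref{eq:weights}, the bracket in \eqref{eq:avg} at $z=x$ is at most
\begin{align*}
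&\delta\Big[d\big(2Wg+(j-1)wM\big)+(1-d)(W+7w)M\Big]\\
&\qquad\le\delta\Big[d\big(2Wg+(1-W)\theta M\big)+(1-d)\theta M\Big]\le2\delta g .
\end{align*}
Thus $\ell(x)\le f(B)+2\sum_{i,j}\delta_{ij}g_{ij}$. Finally, the upper bound in \eqref{eq:estimate} and telescoping give $\sum_{i,j}\delta_{ij}g_{ij}\le F(y)-f(B)+2n\sigma$.
\end{proof}

Both propositions improve as $f(B)$ grows, and Lemma~\ref{lem:interval} lets us restrict attention to seeds of large value. A \emph{seed of level $r$} is a seed $(I,B)$ in which $I$ is a cyclic interval of length $r$. There are at most $n(k+1)^r$ such seeds. Each defines a \emph{piece}
\[
\Q(I,B)=\{(x,\eta)\in\Q_f:\ x\in\K\cap\D(I,B),\ r\eta\le nf(B)\}.
\]
Following the disjunctive approach of Balas \cite{Balas}, we let $\Q_f^r(\K)$ be the convex hull of the union of these pieces. At level $0$ there is a single piece, namely $\Q_f\cap(\K\times\mathbb R)$.

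\begin{theorem}\label{thm:main}
Let $f$ be any $k$-submodular function, let $r\in\{0,\dots,n\}$, and let $\alpha_r=2n/(n+r)$.
\begin{itemize}
\item[(a)] $\Q_f^r(\K)\subseteq\mathcal P_f$. For binary $x$, we have $(x,\eta)\in\Q_f^r(\K)$ if and only if $x\in\K$ and $\eta\le f(x)$.
\item[(b)] If $f$ is monotone, then
\[
\conv\T_f\ \subseteq\ \Q_f^r(\D)\ \subseteq\ \conv\T_{\alpha_rf}.
\]
For arbitrary $f$, these inclusions hold after the map $(x,\eta)\mapsto(|x_1|,\dots,|x_n|,\eta)$ is applied to all three sets.
\item[(c)] If $f$ is monotone or $\K$ is label-blind, then every $(x,\eta)\in\Q_f^r(\K)$ satisfies $\eta\le\alpha_r\max_{y\in\K}F(y)$.
\end{itemize}
\end{theorem}
\begin{proof}
Every piece lies in the convex set $\Q_f\cap(\K\times\mathbb R)$, and hence so does $\Q_f^r(\K)$. Proposition~\ref{prop:valid} now gives the inclusion in (a) and the ``only if'' direction. Conversely, let $X\in\K$ be binary and let $\eta\le f(X)$. Choose $I=I_h$ by Lemma~\ref{lem:interval} and put $B=X|_I$. Then $r\eta\le rf(X)\le nf(B)$, so $(X,\eta)\in\Q(I,B)$. This proves (a) and the first inclusion in (b).

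Now let $(x,\eta)$ lie in a piece $\Q(I,B)$. There is a point $y\in\D$ with $|y_i|=|x_i|$ for all $i$ and
\[
\eta\le2F(y)-f(B).
\]
For monotone $f$ we take $y=x$ and use Proposition~\ref{prop:point}(b). Otherwise we use Proposition~\ref{prop:general} with $\sigma=0$. Adding $(r/n)\eta\le f(B)$ gives $(1+r/n)\eta\le2F(y)$, that is, $\eta\le\alpha_rF(y)$. In particular, $(y,\eta)\in\conv\T_{\alpha_rf}$. Under either hypothesis of (c), we also have $y\in\K$. Taking convex combinations of points in the pieces proves (b) and (c).
\end{proof}

\begin{corollary}\label{cor:matroid}
Under a matroid constraint, every $k$-submodular function satisfies
\[
\OPT\le\max\{\eta:(x,\eta)\in\Q_f^r(\K)\}\le\alpha_r\OPT .
\]
\end{corollary}
\begin{proof}
Combine parts (a) and (c) of Theorem~\ref{thm:main} with Lemma~\ref{lem:round}.
\end{proof}

\begin{remark}
For monotone $f$, the proof uses only chain inequalities, so $\Q_f$ may be replaced by the polyhedron they define. For general $f$ the family of path inequalities is infinite. The next section selects polynomially many cuts for each piece.
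\end{remark}

\section{A Cutting Plane Algorithm with a Guaranteed Gap}\label{sec:alg}
In this section, $f$ is monotone or $\K$ is label-blind. We measure cost by the numbers of cuts and of evaluations of $f$. We first show how to generate one cut.

\begin{lemma}\label{lem:cut}
Let $x\in\K\cap\D(I,B)$ and $\varepsilon,\zeta\in(0,1)$. With $O(kn^3\varepsilon^{-2}\log(kn/\zeta))$ evaluations, one can compute a point $y\in\K$ and an affine function $\ell$ whose linear coefficients lie in $[-4\Delta,4\Delta]$, such that the following hold with probability at least $1-\zeta$:
\begin{itemize}
\item[(i)] the inequality $\eta\le\ell(z)$ holds for all $(z,\eta)\in\Q(I,B)$;
\item[(ii)] $\ell(x)\le2F(y)-f(B)+\varepsilon\Delta/2$.
\end{itemize}
If $f$ is monotone, then (i) always holds.
\end{lemma}
\begin{proof}
Suppose that $f$ is monotone. Put $y=x$, order $I$ first, and let $\ell$ be the average of $\ell_S$ over $O(n^2\varepsilon^{-2}\log(2/\zeta))$ independent samples $S=R(x)$. Each $\ell_S$ defines a valid inequality and has linear coefficients in $[-\Delta,\Delta]$. Since $|\ell_S(x)|\le3n\Delta$, property (ii) follows from Proposition~\ref{prop:point}(b) and Hoeffding's inequality.

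Otherwise, use \eqref{eq:avg} with $\sigma=\varepsilon\Delta/(8n)$. At each of the at most $7n$ visits, average $O(n^2\varepsilon^{-2}\log(kn/\zeta))$ fresh samples of the vector $\rho_i(R(p)|_{N\setminus\{i\}})$, and add $\sigma\mathbf 1$ to obtain $m_{ij}$. Each sample costs $k+1$ evaluations, and $m_{ij}$ is always admissible. Apply Hoeffding's inequality conditionally on the earlier visits and take a union bound. With probability at least $1-\zeta$, condition \eqref{eq:estimate} then holds at every visit, and Proposition~\ref{prop:general} gives (i) and (ii). We always have $|y_i|=|x_i|$ for all $i$, so $y\in\K$.

It remains to bound the coefficients in this case. The entries of $m_{ij}$, and those of every feasible $a$ in \eqref{eq:L}, lie in $[-\Delta,2\Delta]$. Hence $|L_{ij}^q-L_{ij}^0|\le2\Delta$. The coefficient of $z_i^q$ in \eqref{eq:avg} is therefore at most $2\Delta\sum_j(W_j\delta_{ij}+w_ju_{ij})\le4\Delta$ in absolute value.
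\end{proof}

Algorithm~\ref{alg} chooses the points at which cuts are generated by maximizing a regularized sum of the earlier cuts. This is one convex program per cut and needs no evaluations. The algorithm uses
\[
\Psi(x)=\sum_{i\in N}\sum_{q=0}^kx_i^q\ln x_i^q,\qquad
\tau=\frac{\varepsilon}{64n\Delta},\qquad
J=\Big\lceil\frac{256\,n^2\ln(k+1)}{\varepsilon^2}\Big\rceil .
\]

\begin{algorithm}[htb]
\caption{Cut generation at level $r$}\label{alg}
\For{each seed $(I,B)$ of level $r$ with $Z=\K\cap\D(I,B)\ne\emptyset$}{
 \For{$t=1,\dots,J$}{
  $x^t\leftarrow\arg\max\{\tau\sum_{h<t}\ell_h(x)-\Psi(x):\ x\in Z\}$\;
  obtain $\ell_t$ and $y^t$ from Lemma~\ref{lem:cut} at $x^t$, with failure probability $\zeta/(n(k+1)^rJ)$\;
 }
 $U(I,B)\leftarrow\max\{\eta:\ x\in Z,\ r\eta\le nf(B),\ \eta\le\ell_t(x)\text{ for }t=1,\dots,J\}$\;
}
\textbf{Output} the largest value $U$ among the $U(I,B)$.
\end{algorithm}

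\begin{theorem}\label{thm:alg}
Algorithm~\ref{alg} generates at most $n(k+1)^rJ$ cuts and makes
\[
(k+1)^{r+1}\poly\big(n,\log k,1/\varepsilon,\log(1/\zeta)\big)
\]
evaluations. With probability at least $1-\zeta$, all cuts are valid for their pieces and
\[
\OPT\le U\le\alpha_r\max_{y\in\K}F(y)+\varepsilon\Delta .
\]
Under a matroid constraint, the upper bound is at most $(\alpha_r+\varepsilon)\OPT$.
\end{theorem}
\begin{proof}
The counts follow from Lemma~\ref{lem:cut}. With probability at least $1-\zeta$, properties (i) and (ii) hold in every call, and we assume that they do. An optimal solution, paired with $\eta=\OPT$, lies in some piece by the proof of Theorem~\ref{thm:main}(a). Hence $U\ge\OPT$.

We use the standard regret bound for regularized leaders \cite[Theorem 2.11]{SS}. Suppose that $\Psi$ is $1$-strongly convex on $Z$ for some norm, that it varies by at most $A$ on $Z$, and that the gradients of the $\ell_t$ have dual norm at most $G$. Then
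\[
\sum_{t=1}^J\big(\ell_t(x)-\ell_t(x^t)\big)\le A/\tau+\tau JG^2\qquad\text{for all }x\in Z .
\]
By Pinsker's inequality, we may use the norm $(\sum_i\|x_i\|_1^2)^{1/2}$, with $A=n\ln(k+1)$ and $G^2=16n\Delta^2$. Each term on the right is then at most $J\varepsilon\Delta/4$.

Fix a seed and put $\bar F=\frac1J\sum_tF(y^t)$. The regret bound and (ii) give
\[
U(I,B)\le\max_{x\in Z}\frac1J\sum_t\ell_t(x)\le2\bar F-f(B)+\varepsilon\Delta .
\]
Adding $(r/n)U(I,B)\le f(B)$ and dividing by $1+r/n$ yields
\begin{equation}\label{eq:piece}
U(I,B)\le\alpha_r\bar F+\varepsilon\Delta .
\end{equation}
All points $y^t$ lie in $\K$, which proves the upper bound. The last claim follows from Lemma~\ref{lem:round} and $\Delta\le\OPT$.
\end{proof}

\begin{remark}
Under a matroid constraint, the algorithm also supplies a feasible solution. Take the seed that attains $U$, choose $t$ uniformly at random, and round $y^t$ by Lemma~\ref{lem:round}. When all calls succeed, \eqref{eq:piece} shows that the expected value is at least $(1-\varepsilon)\frac{n+r}{2n}\OPT$.
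\end{remark}

To close the remaining gap, we continue with delayed constraint generation as in \cite{YK}. In the program that defines $U(I,B)$, require $x$ to be binary, and discard the seed if this is infeasible. While the computed optimum $(x,\eta)$ has $\eta>f(x)$, add a chain inequality for $S=x$ and solve again. Return the best final point over all seeds.

\begin{corollary}
This procedure is finite, and its upper bound never exceeds $U$. It returns an optimal solution with probability at least $1-\zeta$, and always does so when $f$ is monotone.
\end{corollary}
\begin{proof}
The procedure only adds constraints. No $k$-set generates two cuts for the same seed, because $\ell_S(S)=f(S)$. Suppose that the cuts of Algorithm~\ref{alg} are valid, and consider a piece that contains an optimal solution paired with $\eta=\OPT$. Its final point satisfies $f(x)\ge\eta\ge\OPT$.
\end{proof}

\section{Worst-Case Study}\label{sec:worst}
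We first compare our guarantees with those of the $k$-submodular inequalities, and then with those of any method. All instances below are monotone and unconstrained.

\begin{proposition}\label{prop:old}
Let $n\ge9$ and let $h\in\{1,\dots,n-1\}$. Define $f(\emptyset)=0$ and $f(X)=\sqrt n+\min\{|X|,h\}$ for $X\ne\emptyset$. This function is monotone and $k$-submodular, with $\OPT=\sqrt n+h$.
\begin{itemize}
\item[(a)] If $h=\lceil2\sqrt n\rceil$, then $\max\{\eta:(x,\eta)\in\mathcal P_f\}\ge(\sqrt n/3)\OPT$.
\item[(b)] Any collection of fewer than $k^h(kn)^{-\sqrt n}$ inequalities \eqref{eq:old} is satisfied by a binary point with $\eta=n+\sqrt n$.
\end{itemize}
\end{proposition}
\begin{proof}
The marginal values at $X$ equal $\sqrt n+1$ if $X=\emptyset$, equal $1$ if $1\le|X|<h$, and equal $0$ otherwise. So Lemma~\ref{lem:WZ} applies, and $\lambda=\xi=0$.

Let $x\in\D$ have $|x_i|=1$ for all $i$, and put $\nu=\sum_{i\in\supp S}(1-x_i^{S(i)})$. The right-hand side of \eqref{eq:old} equals $n(\sqrt n+1)$ if $S=\emptyset$. It is at least $\sqrt n+|S|+(n-|S|)$ if $1\le|S|<h$. It equals $\sqrt n+h+(\sqrt n+1)\nu$ if $|S|\ge h$. Thus $(x,n+\sqrt n)$ can violate \eqref{eq:old} only if $|S|\ge h$ and $\nu<\sqrt n$.

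For (a), take $x_i^q=1/k$ for all $i\in N$ and $q\in[k]$. If $|S|\ge h$, then $\nu\ge h/2\ge\sqrt n$. Hence $(x,n+\sqrt n)\in\mathcal P_f$, whereas $\OPT\le3\sqrt n+1$.

For (b), let $x$ be a partition, so that $\nu$ counts its disagreements with $S$ on $\supp S$. When $|S|\ge h$, at most $(kn)^{\sqrt n}k^{n-h}$ partitions have $\nu<\sqrt n$. The collection therefore cannot cut off all $k^n$ partitions.
\end{proof}

Fix $k$ and $\alpha>1$, and take $h=\lfloor n/\alpha-\sqrt n\rfloor$ in part (b). Then the master problem of \cite{YK} needs $k^{n/\alpha-o(n)}$ cuts before its value falls to $\alpha\OPT$, however the cuts are chosen. For $\alpha>2$, Algorithm~\ref{alg} at level $0$ needs only $O(n^2\log k)$ cuts.

\begin{theorem}\label{thm:lower}
Let $0\le r\le n-2$. Suppose that a randomized algorithm makes at most $T$ evaluations and, for every nonzero monotone $k$-submodular function, returns a number $U$ with $\OPT\le U<\alpha_r\OPT$ with probability at least $2/3$. Then
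\[
T\ge\frac{k^{r+2}}{3\binom n{r+2}} .
\]
\end{theorem}
\begin{proof}
Put $b=n-1-r\ge1$, and define
\[
\gamma_t=\min\Big\{1,\frac{n-1-t}{b}\Big\}\quad(0\le t\le n-1),\qquad
\varphi(s)=\sum_{t=0}^{s-1}\gamma_t\quad(0\le s\le n).
\]
The numbers $\gamma_t$ are non-negative and non-increasing. Hence $f_0(X)=\varphi(|X|)$ is monotone and $k$-submodular. Its maximum is $\varphi(n)=r+(b+1)/2=(n+r)/2=n/\alpha_r$.

For non-negative integers $c,v$ with $c+v\le n$, let
\[
H(c,v)=\begin{cases}\varphi(c+v),&c\le r,\\ \varphi(r+v)+(c-r)(1-v/b),&c\ge r.\end{cases}
\]
Since $\gamma_{r+v}=1-v/b$ for $0\le v\le b$, we have, whenever $c+v\le n-1$,
\begin{equation}\label{eq:H}
H(c+1,v)-H(c,v)=\gamma_{\min\{c,r\}+v},\qquad H(c,v+1)-H(c,v)=\gamma_{c+v}.
\end{equation}
For $c<r$, both identities follow from the first case of the definition. For $c\ge r$, the first difference is $1-v/b$, and the second is $1-v/b-(c-r)/b=(n-1-c-v)/b$. The first identity at $c=r$ also shows that $H(c,v)=\varphi(c+v)$ for all $c\le r+1$.

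For a partition $O$, define $f_O(X)=H(c,v)$, where $c$ is the number of elements with $X(i)=O(i)$ and $v=|X|-c$. The marginal values of $f_O$ are the differences in \eqref{eq:H}. They are non-negative and are non-increasing in both $c$ and $v$. By Lemma~\ref{lem:WZ}, $f_O$ is monotone and $k$-submodular. Moreover, $f_O(O)=H(n,0)=n$.

Choose $O$ uniformly at random. A fixed $X$ has $f_O(X)\ne f_0(X)$ only if it agrees with $O$ on at least $r+2$ elements. This has probability at most $p=\binom n{r+2}k^{-(r+2)}$. Fix the random choices of the algorithm and run it on $f_0$. With probability at least $1-Tp$, the function $f_O$ gives the same answers to all its queries, and the algorithm then returns the same number on $f_O$. On $f_0$ it returns $U<n$ with probability at least $2/3$. On every $f_O$ it returns $U\ge n$ with probability at least $2/3$. Hence $Tp\ge1/3$.
\end{proof}

Let $T(n,k,\alpha)$ be the least number of evaluations with which a randomized algorithm can return $U\in[\OPT,\alpha\OPT]$ with probability at least $2/3$ on every instance. The next result holds for each of four classes of instances: monotone or arbitrary functions, with no constraint or with an arbitrary matroid constraint.

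\begin{corollary}\label{cor:complexity}
\begin{itemize}
\item[(a)] Fix $n$, $r\in\{1,\dots,n-1\}$ and $\alpha\in(\alpha_r,\alpha_{r-1})$. Then $T(n,k,\alpha)=k^{r+1+o(1)}$ as $k\to\infty$.
\item[(b)] Fix $\alpha\in(1,2)$. For all $k\ge2$ and all sufficiently large $n$,
\[
\tfrac13\,2^{-n}\,k^{(2/\alpha-1)n}\ \le\ T(n,k,\alpha)\ \le\ (k+1)^{(2/\alpha-1)n+3}\poly(n,\log k).
\]
\end{itemize}
\end{corollary}
\begin{proof}
For (a), use Theorem~\ref{thm:alg} at level $r$ with $\varepsilon=\alpha-\alpha_r$, and Theorem~\ref{thm:lower} at level $r-1$.

For (b), let $s=\lceil(2/\alpha-1)n\rceil$, so that $\alpha_s\le\alpha<\alpha_{s-1}$. For large $n$ we have $1\le s\le n-1$. Theorem~\ref{thm:lower} at level $s-1$ gives the lower bound. Since $\alpha_s-\alpha_{s+1}\ge1/(2n)$, Theorem~\ref{thm:alg} at level $s+1$ with $\varepsilon=1/(2n)$ gives the upper bound.
\end{proof}

\section{Concluding Remarks}\label{sec:end}
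Path inequalities keep the exactness of the $k$-submodular inequalities and add a guarantee at fractional points. With a disjunction on $r$ elements, they reach the gap $2n/(n+r)$ at a cost whose exponent in $k$ cannot be improved.

Some questions remain. For small fixed $k$, the two exponential rates in Corollary~\ref{cor:complexity}(b) differ, and we do not determine the true rate. For non-monotone functions, the multiplicative guarantee needs label-blind constraints, and the sampled cuts are valid with high probability rather than with certainty. The exactness of the formulations and the validity of the chain inequalities are free of both restrictions. Finally, our results are worst-case bounds, and we have not tested the new cuts computationally.

\end{document}
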